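\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{The Networked Competitive Multi-Virus SIR Model:\\
Elementary Proofs of Exponential Eradication and Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential eradication theorem of
Zhang, Gracy, Ba\c{s}ar, and Par\'e for the discrete-time networked
multi-virus SIR (susceptible-infected-recovered) model, under the standing
assumptions that make the model well defined. First, we compare a
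trajectory with a delayed copy of itself: once the infection levels of a
virus have all halved over some period, they halve over every later period
of that length. This proves exponential decay along every trajectory with
no spectral theory, no Lyapunov function, and no spectral hypothesis.
Second, we prove in a few lines that the original hypothesis, a
linearization with spectral radius below one, makes the constants
independent of the initial state, and we show that it is necessary for this.
Third, when no susceptible individuals remain and the healing rates at each
node are distinct, we recover the infection levels from aggregated
measurements by an explicit formula.
\end{abstract}

\noindent\textit{Keywords:} Networked epidemics, positive systems,
exponential stability, observability

\section{Introduction}

Epidemics rarely come one at a time. Several pathogens, or several variants
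of one pathogen, often draw on the same pool of susceptible individuals, and
it is natural to ask how quickly each of them disappears. In this paper, we
revisit that question for competing SIR viruses on a population network.

\citet{zhang2022} introduced the model studied here. Their main theorem says
that virus $k$ dies out exponentially if $\rho(M^k)<1$, where $M^k$ is the
linearization of its dynamics at the fully susceptible state. Their proof,
which is retained in the extended version \citep[Theorem~1]{zhang2023},
imports a diagonal solution of a Lyapunov inequality, expands the increment
of the resulting quadratic form, and applies a Lyapunov stability theorem.
The shortest earlier route that we know is to bound the dynamics entrywise
by the linearization, as \citet{azizan2015} do for SIRS epidemics following
\citet{ahn2013}, and then to invoke a theorem on the growth of matrix
powers. For a single SIR virus on a strongly connected network,
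\citet[Theorem~7]{mei2017} in continuous time and
\citet[Theorem~1]{hota2021} in discrete time obtain eventual exponential
decay without a threshold condition. They use Perron--Frobenius theory and
show that the effective reproduction number falls below one. All of these
arguments pass through spectral information about a matrix.

A second question is whether the viruses can be told apart when only the
total number of symptomatic cases is measured. \citet{zhang2022} state that
this is possible once the susceptible population is exhausted, provided that
the healing rates at each node are distinct.

In this paper, we show that exponential eradication follows from two facts:
the susceptible fractions never increase, and the recovered fractions are
bounded. The proof compares a trajectory with its own past. It needs neither
$\rho(M^k)<1$ nor connectivity, and we have not seen it in the literature.
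Its constants depend on the trajectory, whereas the Lyapunov proof gives
uniform constants when $\rho(M^k)<1$. To obtain the theorem at that
strength, we also prove the uniform estimate, directly from the definition
of the spectral radius. That step uses classical ideas, credited in
Remark~\ref{rem:credit}. We then show that uniformity is equivalent to
$\rho(M^k)<1$, and we give a short proof of the observability theorem. No
result of the papers above is used in our proofs.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The symbols $\zero$, $\one$, $e_j$, and $I$
stand for the zero vector, the all-ones vector, the $j$-th coordinate
vector, and the identity matrix. Inequalities between vectors or between
matrices are entrywise. The support of a vector is the set of indices of its
nonzero entries. The norm $\|\cdot\|$ is Euclidean, and $\rho(A)$ is the
largest modulus of an eigenvalue of $A$. Time indices are nonnegative
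integers.

\section{Background}

This section recalls the model, lists the questions that we answer, and
fixes the definitions.

\subsection{System Model}

There are $n$ nodes and $m$ viruses. At node $i$, the fractions of
individuals who are susceptible, infected by virus $k$, and recovered are
$s_i$, $x_i^k$, and $r_i$. With sampling parameter $h>0$, infection rates
$\beta_{ij}^k$, and healing rates $\gamma_i^k$, they evolve by
\begin{subequations}\label{eq:model}
\begin{align}
s_i[t+1]&=s_i[t]\Big(1-h\sum_{k=1}^m\sum_{j=1}^n\beta^k_{ij}x^k_j[t]\Big),
\label{eq:s}\\
x^k_i[t+1]&=(1-h\gamma^k_i)\,x^k_i[t]
+h\,s_i[t]\sum_{j=1}^n\beta^k_{ij}x^k_j[t],\label{eq:x}\\
r_i[t+1]&=r_i[t]+h\sum_{k=1}^m\gamma^k_i x^k_i[t].\label{eq:r}
\end{align}
\end{subequations}
Let $S[t]=\operatorname{diag}(s_i[t])$,
$\Gamma^k=\operatorname{diag}(\gamma_i^k)$, $B^k=(\beta_{ij}^k)$, and
\[
M^k:=I-h\Gamma^k+hB^k,\qquad \tilde M^k[t]:=I-h\Gamma^k+hS[t]B^k .
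\]
Then \eqref{eq:x} reads $x^k[t+1]=\tilde M^k[t]\,x^k[t]$. The measurement at
node $i$ is
\begin{equation}\label{eq:y}
y_i[t]=\sum_{k=1}^m c_i^k x_i^k[t].
\end{equation}
Call a state \emph{admissible} if its entries are nonnegative and
$s_i+\sum_k x_i^k+r_i=1$ for every $i$. We work under the assumptions of
\citet{zhang2022}.

\begin{assum}\label{a:1}
The initial state is admissible.
\end{assum}
\begin{assum}\label{a:2}
$\beta_{ij}^k\ge0$ and $\gamma_i^k>0$ for all $i,j\in[n]$ and $k\in[m]$.
\end{assum}
\begin{assum}\label{a:3}
$h\sum_{k}\sum_{j}\beta^k_{ij}\le1$ and $h\sum_k\gamma_i^k\le1$ for all
$i\in[n]$.
\end{assum}
\begin{assum}\label{a:4}
$c_i^k\in(0,1]$ for all $i\in[n]$ and $k\in[m]$.
\end{assum}

\begin{rem}
The normalization in Assumption~\ref{a:1} is part of the model in
\citet{zhang2022}, and is a hypothesis of the invariance lemma on which
their proof rests. The next lemma reproves that invariance.
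\end{rem}

\begin{lem}\label{lem:order}
Under Assumptions~\ref{a:1}--\ref{a:3}, the state is admissible at all
times, and for all $k$ and $t$,
\begin{equation}\label{eq:order}
0\le\tilde M^k[t+1]\le\tilde M^k[t]\le M^k .
\end{equation}
\end{lem}

\begin{proof}
Let the state at time $t$ be admissible, so that its entries lie in $[0,1]$.
By Assumptions~\ref{a:2} and~\ref{a:3}, the bracket in \eqref{eq:s} lies in
$[0,1]$, and every term on the right of \eqref{eq:x} and \eqref{eq:r} is
nonnegative. Adding the equations shows that $s_i+\sum_kx_i^k+r_i$ is
conserved. By induction, all states are admissible and
$0\le S[t+1]\le S[t]\le I$. Since $I-h\Gamma^k\ge0$ and $B^k\ge0$, this
gives \eqref{eq:order}.
\end{proof}

\subsection{Problem Formulation}

We address three questions.
\begin{enumerate}
\item[(i)] When does $x^k[t]$ converge to $\zero$ exponentially?
\item[(ii)] When can the constants be chosen independently of the initial
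state, and at which rates?
\item[(iii)] When $s[t]=\zero$, how can the infection levels be computed
from the measurements?
\end{enumerate}

\subsection{Preliminaries}

\begin{defn}\label{def:exp}
Virus $k$ is \emph{eradicated exponentially} along a trajectory if there are
$C>0$ and $\omega\in[0,1)$ with $\|x^k[t]\|\le C\omega^t$ for all $t$. It is
\emph{eradicated uniformly at rate $\omega\in[0,1)$} if there is $\alpha>0$
such that, for every admissible initial state,
\begin{equation}\label{eq:ges}
\|x^k[t]\|\le\alpha\,\omega^{t-t_0}\,\|x^k[t_0]\|
\qquad\text{for all }t\ge t_0\ge0 .
\end{equation}
\end{defn}

Estimate \eqref{eq:ges} is the global exponential stability of
\citet{zhang2022}, on the state space of the model.

\begin{defn}
The system is \emph{locally observable at $s[t]=\zero$} if, among admissible
states with $s[t]=\zero$, the outputs $y[t],\dots,y[t+m-1]$ determine
$x^1[t],\dots,x^m[t]$.
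\end{defn}

We will use without comment that $0\le A\le A'$ and $\zero\le u\le u'$ imply
$\zero\le Au\le A'u'$ and $\|u\|\le\|u'\|$.

\section{Healthy State Analysis}

We first prove the main theorem. Part (a) is the conclusion of the theorem
of \citet{zhang2022}, with its spectral hypothesis removed. Part (b) is the
uniform estimate that their proof provides. The two proofs are independent.
In the proofs of this section we fix $k$ and drop it from $x^k$, $M^k$, and
$\tilde M^k$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:1}--\ref{a:3} hold, and let $k\in[m]$.
\begin{enumerate}
\item[(a)] Virus $k$ is eradicated exponentially along every trajectory.
\item[(b)] If $\rho(M^k)<1$, then virus $k$ is eradicated uniformly at every
rate $\omega\in(\rho(M^k),1)$, with $\alpha=\|(I-M^k/\omega)^{-1}\one\|$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
By \eqref{eq:r}, the bounded sequence $r_i[t]$ increases by at least
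$h\gamma_i^kx_i[t]\ge0$ at step $t$, so $x[t]\to\zero$. There are finitely
many possible supports, so one of them is the support of $x[t]$ for
infinitely many $t$. Let $a$ be one such time. A sufficiently late such time
$a+p$, with $p\ge1$, satisfies $x[a+p]\le\frac12x[a]$.

This inequality propagates. If $x[t+p]\le\frac12x[t]$, then by
\eqref{eq:order},
\[
x[t+1+p]=\tilde M[t+p]\,x[t+p]\le\tilde M[t]\,\tfrac12x[t]=\tfrac12x[t+1].
\]
Hence $x[t+p]\le\frac12x[t]$ for all $t\ge a$. Since $x[t]\le\one$ at all
times, $x[t]\le2^{\,1-(t-a)/p}\,\one$ for every $t$.
\end{proof}

\begin{proof}[Proof of (b)]
For $0\le\theta\le1/\omega$ we have $\theta\rho(M)<1$, so
$v(\theta):=(I-\theta M)^{-1}\one$ is defined and continuous. The identity
$v(\theta)=\one+\theta Mv(\theta)$ shows that $v(\theta)\ge\zero$ forces
$v(\theta)\ge\one$. Thus the smallest entry of $v(\theta)$ never lies in
$[0,1)$. It equals $1$ at $\theta=0$, so by continuity it is at least $1$
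throughout. Therefore $v:=v(1/\omega)$ satisfies
\[
v\ge\one,\qquad Mv=\omega(v-\one)\le\omega v .
\]
Now $x[t_0]\le\|x[t_0]\|\,v$, and $x[t+1]\le Mx[t]$ by \eqref{eq:order}.
Induction gives $\zero\le x[t]\le\omega^{t-t_0}\|x[t_0]\|\,v$ for $t\ge t_0$.
Taking norms yields \eqref{eq:ges}.
\end{proof}

\begin{rem}\label{rem:credit}
In (a), the monotonicity of $s$ and the convergence $x[t]\to\zero$ are
standard for SIR models \citep{mei2017,hota2021}. Iterating a halving
estimate is a familiar device in linear systems theory, and the choice of
two comparable vectors is a pigeonhole argument in the spirit of Dickson's
lemma. What we add is that \eqref{eq:order} lets a trajectory serve as its
own upper bound.

In (b), the bound $x[t+1]\le Mx[t]$ is the comparison used by
\citet{ahn2013} and \citet{azizan2015}. The vector $v$ is the usual linear
stability certificate for a positive system \citep{rantzer2011}, and its
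positivity is a classical fact about M-matrices \citep{berman1994}. We claim
no novelty for these ingredients. One could instead combine the comparison
with Gelfand's formula $\|M^t\|^{1/t}\to\rho(M)$. The continuity argument
replaces that theorem by the intermediate value theorem and makes $\alpha$
explicit.
\end{rem}

This completes the proof of the main theorem. The next result shows that
neither the hypothesis nor the lower limit on the rate in (b) can be
relaxed.

\begin{prop}\label{prop:converse}
Under Assumptions~\ref{a:1}--\ref{a:3}, if virus $k$ is eradicated uniformly
at rate $\omega$, then $\rho(M^k)\le\omega$. Consequently, uniform
eradication at some rate holds if and only if $\rho(M^k)<1$.
\end{prop}

\begin{proof}
Start from $x[0]=\varepsilon e_j$ and $s[0]=\one-\varepsilon e_j$, with
$0<\varepsilon\le1$ and all other compartments empty. The state at any fixed
time is a polynomial in $\varepsilon$, and $s[t]=\one$ for all $t$ when
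$\varepsilon=0$. Hence, for fixed $t\ge1$,
\[
x[t]/\varepsilon=\tilde M[t-1]\cdots\tilde M[0]\,e_j\to M^te_j
\qquad\text{as }\varepsilon\to0 .
\]
By \eqref{eq:ges}, $\|M^te_j\|\le\alpha\omega^t$ for all $j$. If
$Mu=\lambda u$ with $u\in\mathbb C^n\setminus\{\zero\}$, then
$|\lambda|^t\|u\|\le\alpha\omega^t\sum_j|u_j|$ for all $t\ge1$, so
$|\lambda|\le\omega$. The equivalence follows from
Theorem~\ref{thm:main}(b).
\end{proof}

\citet{zhang2022} also give a rate in terms of a diagonal Lyapunov matrix.
It follows from \eqref{eq:order} as well, and it is never smaller than
$\rho(M^k)$.

\begin{cor}
Let Assumptions~\ref{a:1}--\ref{a:3} hold. Let $P$ be diagonal and positive
definite, put $\sigma_2=\lambda_{\max}(P)$, and suppose that
$\sigma_3=\lambda_{\min}(P-(M^k)^\top PM^k)>0$. Then virus $k$ is eradicated
uniformly at rate $\sqrt{1-\sigma_3/\sigma_2}$, and this number is at least
$\rho(M^k)$.
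\end{cor}

\begin{proof}
As $M^\top PM$ is positive semidefinite, $\sigma_3\le\sigma_2$. The form
$V(x)=x^\top Px$ is nondecreasing in each entry on the nonnegative orthant,
so
\[
V(x[t+1])\le V(Mx[t])\le V(x[t])-\sigma_3\|x[t]\|^2
\le(1-\sigma_3/\sigma_2)\,V(x[t]).
\]
This gives \eqref{eq:ges} with $\alpha=\sqrt{\sigma_2/\lambda_{\min}(P)}$.
The last claim follows from Proposition~\ref{prop:converse}.
\end{proof}

\section{State Observation Model}

We now turn to question (iii). Once no susceptible individuals remain, each
measurement is a sum of $m$ geometric sequences, and polynomial
interpolation separates them. Put $a_i^k=1-h\gamma_i^k$, and define the
polynomials $q_i^k$ and their coefficients by
\[
q_i^k(z):=\prod_{k'\ne k}(z-a_i^{k'})=\sum_{l=0}^{m-1}q_{i,l}^k\,z^l .
\]

\begin{thm}\label{thm:obs}
Under Assumptions~\ref{a:1}--\ref{a:4}, the system is locally observable at
$s[t]=\zero$ if and only if $\gamma_i^1,\dots,\gamma_i^m$ are distinct for
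each $i\in[n]$. In that case, whenever $s[t]=\zero$,
\begin{equation}\label{eq:recover}
x_i^k[t]=\frac{1}{c_i^k\,q_i^k(a_i^k)}\sum_{l=0}^{m-1}q^k_{i,l}\,y_i[t+l].
\end{equation}
\end{thm}

\begin{proof}
If $s[t]=\zero$, then $s$ stays at $\zero$ by \eqref{eq:s}. By \eqref{eq:x}
and \eqref{eq:y}, $y_i[t+l]=\sum_{k'}c_i^{k'}(a_i^{k'})^l\,x_i^{k'}[t]$ for
all $l\ge0$. Therefore
\[
\sum_{l=0}^{m-1}q^k_{i,l}\,y_i[t+l]
=\sum_{k'=1}^m c_i^{k'}q_i^k(a_i^{k'})\,x_i^{k'}[t]
=c_i^k\,q_i^k(a_i^k)\,x_i^k[t].
\]
If the healing rates at node $i$ are distinct, then $q_i^k(a_i^k)\ne0$, and
\eqref{eq:recover} follows.

Conversely, let $\gamma_i^k=\gamma_i^{k'}$ with $k\ne k'$. Take one state
whose only nonzero infection level is $x_i^k[t]=c_i^{k'}$, and another whose
only nonzero infection level is $x_i^{k'}[t]=c_i^k$, with everyone else
recovered. These states are admissible and different, and they produce the
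same outputs.
\end{proof}

\begin{rem}
Formula \eqref{eq:recover} is the classical inversion of a Vandermonde
system by Lagrange interpolation. Sufficiency in Theorem~\ref{thm:obs} is
the observability theorem of \citet{zhang2022}. Their argument compares rows
of the observability matrix in pairs. For $m\ge3$, pairwise independence
does not by itself give full rank, and \eqref{eq:recover} supplies that
step.
\end{rem}

\section{Example}

The following example can be checked by hand. Take $m=1$, $n=3$, $h=1$, and
\[
B=\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix},\quad
\Gamma=\operatorname{diag}(1,1,\tfrac12),\quad
s[0]=(\tfrac12,1,1)^\top,\quad x[0]=(\tfrac12,0,0)^\top,\quad r[0]=\zero .
\]
Assumptions~\ref{a:1}--\ref{a:3} hold. We find $x[1]=(0,\frac12,0)^\top$ and
$x[2]=(\frac14,0,0)^\top=\frac12x[0]$. The proof of
Theorem~\ref{thm:main}(a), with $a=0$ and $p=2$, gives
$x[t+2]\le\frac12x[t]$ for all $t$.

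The infection alternates between nodes 1 and 2, so consecutive infection
vectors are never comparable. This is why the proof selects two times with
the same support. Node 3 stays fully susceptible, so
$\rho(\tilde M[t])=\rho(M)=\frac32$ for all $t$. The decay therefore cannot
be deduced from either of these spectral radii being below one.

\section{Conclusion}

Under the standing assumptions of the competitive multi-virus SIR model,
every virus is eradicated exponentially along every trajectory, because a
single halving of its infection levels repeats forever. The condition
$\rho(M^k)<1$ is exactly what makes the estimate uniform over initial
states, and $\rho(M^k)$ is then the infimum of the uniform rates. When no
susceptible individuals remain, distinct healing rates at each node are
necessary and sufficient for recovering the infection levels from $m$
consecutive measurements.

\end{document}
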